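# Matching the Static Oracle with a Shortlist: A 1/e Law for Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-budget best-arm identification algorithm spends a given number of samples on $K$ arms and then names one of them. Goldberger (2026) showed that for $K\ge3$ no algorithm attains the error decay rate of the *static oracle* on every instance. We ask how many arms an algorithm must name to attain that rate, when an error means that the best arm is missing from its shortlist. For Gaussian rewards the answer is $K/e-\kappa\sqrt K+o(\sqrt K)$, with an explicit constant $\kappa\approx0.272$. More generally, we find the optimal difficulty ratio of shortlists of length $m$ to within $o(m^{-1/2})$, uniformly in $K$. Its leading term is $\log(K/m)$. The algorithm that attains it spends almost all of its budget on the arms it discards. Ordinary elimination algorithms can discard only $(2+o(1))\sqrt K$ arms at the oracle's rate. In a one-parameter natural exponential family, the required fraction of arms tends to $1/e$ if and only if the variance is nonincreasing in the mean.

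**Keywords:** Ranking-and-Selection, Subset Selection, Best-Arm Identification

## 1. Introduction

In best-arm identification (BAI), an experimenter samples $K$ arms in order to find the one with the largest mean. When the confidence level is fixed, a single algorithm is asymptotically optimal on all instances (Garivier and Kaufmann 2016). When the budget is fixed, this fails. Answering a question of Qin (2022), Goldberger (2026) proved that for $K\ge3$ every algorithm falls short of the static oracle on some instance, by a factor of at least
$$1+\sum_{j=3}^K\frac1{c_j},\qquad c_j:=\big(1+\sqrt{j-1}\big)^2 .$$

An experimenter who wants the oracle's reliability on the oracle's budget must therefore settle for a less precise answer. This paper determines how much less precise it has to be.

### 1.1. The Shortlist Setting

We let the algorithm return $m$ arms and count an error when the best arm is not among them. The benchmark is unchanged: the static oracle chooses its sampling proportions knowing the means, and names the empirically best arm. Let $m^*(K)$ be the smallest $m$ for which one algorithm attains the oracle's error decay rate on every instance. In this notation, Goldberger's theorem gives $m^*(K)\ge2$.

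### 1.2. Relation to Ranking and Selection

Returning a set that contains the best system is the subset selection problem of Gupta (1965). Desu and Sobel (1968) and Koenig and Law (1985) study subsets of a fixed size under indifference-zone guarantees. The bandit version is called best arm retention, and Chen et al. (2025) bound its PAC sample complexity. These works do not compare error decay rates with the static oracle.

### 1.3. Prior Work

Glynn and Juneja (2004) characterize the static oracle. Degenne (2023) introduces the difficulty ratio and, building on Carpentier and Locatelli (2016), proves a Gaussian lower bound of order $\log K$. Goldberger (2026) obtains the bound displayed above by placing the arms on widely separated scales. Our lower bound uses that construction and its transfer to natural exponential families (NEFs).

On the algorithmic side, Khair and Komiyama (2026) optimize the schedule of Successive Rejects (Audibert et al. 2010). Following Wang et al. (2023), they use the fact that a rejected arm loses to all surviving arms at once. Their guarantee implies a Gaussian difficulty ratio of $\log K+O(1)$ for $m=1$. Stopping their schedule at $m$ arms gives $1+\log(K/m)+o(1)$ for large $m$, so it does not match the oracle for any fixed $m/K<1$. The preprint arXiv:2612.46213 reports the exact ratio for three Gaussian arms. It also considers shortlists, but as advice given to the algorithm.

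Our algorithm is a variant of Successive Rejects that accepts some arms early. Early acceptance appears in Bubeck et al. (2013), where the goal is to find the top $m$ arms.

### 1.4. Contribution

We determine $m^*(K)$ to second order for Gaussian rewards, and we identify exactly the NEFs for which $m^*(K)/K\to1/e$.

We also show that the usual designs are far from optimal. Call an algorithm *top-heavy* if it always samples every listed arm at least as often as every discarded arm. Uniform sampling is top-heavy, and so are Successive Rejects and Sequential Halving when stopped at $m$ arms. Table 1 collects the results.

**Table 1.** The shortest list that matches the static oracle.

| Rewards | Algorithms | List length | Reference |
|---|---|---|---|
| Any NEF, $K\ge3$ | All | At least $2$ | Goldberger (2026) |
| Gaussian | All | $K/e-(\kappa+o(1))\sqrt K$ | Theorem 1 |
| Gaussian | Top-heavy | $K-(2+o(1))\sqrt K$ | Proposition 1 |
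| NEF, nonincreasing variance | All | $K/e+O(\sqrt K)$ | Theorem 2 |
| Any other NEF | All | At least $(1/e+\Omega(1))K$ | Theorem 2 |

**Organization.** Section 2 sets up the problem. Section 3 treats Gaussian rewards and Section 4 treats general NEFs. Section 5 discusses the results. The lemmas are proved in the Appendix.

## 2. Preliminaries

Rewards come from a one-parameter NEF indexed by its mean, which ranges over an open interval $\Theta$. The variance function $V$ is smooth and positive on $\Theta$, and
$$\mathrm{KL}(x,y)=\int_y^x\frac{x-u}{V(u)}\,du .$$
An instance is a vector $\mu\in\Theta^K$ with a unique best arm $i^*(\mu)$.

For each budget $T$, an *$m$-shortlist family* $\mathcal A$ takes at most $T$ samples, adaptively and possibly with randomization. It then returns a set $\hat S_T\subseteq[K]$ of size $m$. Its error decay rate is
$$E(\mathcal A,\mu):=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}},\qquad p_{\mu,T}:=\mathbb P_\mu\big(i^*(\mu)\notin\hat S_T\big).$$

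### 2.1. The Static Oracle

Let $b=i^*(\mu)$. Sampling with positive proportions $\omega$ and naming the empirically best arm gives the decay rate
$$\Gamma(\mu,\omega)=\min_{k\ne b}\ \min_{z\in[\mu_k,\mu_b]}\big\{\omega_b\mathrm{KL}(z,\mu_b)+\omega_k\mathrm{KL}(z,\mu_k)\big\}\tag{1}$$
(Glynn and Juneja 2004). The oracle's rate is $\Gamma^*_{so}(\mu):=\sup_\omega\Gamma(\mu,\omega)$.

### 2.2. The Difficulty Ratio of a Shortlist

Define
$$R(\mathcal A):=\sup_\mu\frac{\Gamma^*_{so}(\mu)}{E(\mathcal A,\mu)},\qquad R^*(K,m):=\inf_{\mathcal A}R(\mathcal A),$$
where the infimum is over $m$-shortlist families. Then $m^*(K)$ is the least $m$ for which some family has $R(\mathcal A)\le1$. If $R^*(K,m)<1$, then $m^*(K)\le m$. If $R^*(K,m)>1$, then $m^*(K)>m$, because a shorter list can be padded.

Our lower bounds use the following variant of the change-of-measure bounds of Komiyama et al. (2022) and Degenne (2023). A variant is needed because the returned list can stay random as $T\to\infty$.

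**Lemma 1.** *For every $m$-shortlist family $\mathcal A$ and every $x\in\Theta^K$, there are a set $S$ of size $m$ and weights $\omega_k\ge0$ with $\sum_k\omega_k\le1$ such that*
$$E(\mathcal A,\lambda)\le\sum_{k=1}^K\omega_k\,\mathrm{KL}(x_k,\lambda_k)\qquad\text{for every instance }\lambda\text{ with }i^*(\lambda)\notin S.$$
*If $\mathcal A$ is top-heavy, then also $\omega_i\ge\omega_k$ for all $i\in S$ and $k\notin S$.*

## 3. Gaussian Rewards

In this section $\Theta=\mathbb R$, the variance is $1$, and $\Delta_k:=\mu_b-\mu_k$. A bar with a set as subscript denotes an average over that set. We need two estimates of the oracle's rate.

**Lemma 2.** *(a) For every nonempty $W\subseteq[K]\setminus\{b\}$, we have $2\Gamma^*_{so}(\mu)\le\bar\Delta_W^2/c_{|W|+1}$.*

*(b) If $\Delta_k\ge\delta>0$ for all $k\ne b$, and $h:=\sum_{k\ne b}(\delta/\Delta_k)^2$, then $2\Gamma^*_{so}(\mu)\ge\delta^2/(1+\sqrt h)^2$.*

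For $K>m\ge1$, put
$$\sigma:=\Big(\sum_{j=m+1}^Kc_j^{-4}\Big)^{1/2},\qquad F(K,m):=\sum_{j=m+1}^K\frac1{c_j}+2m\sigma,$$
and let
$$\psi(\rho):=2\sqrt{(1-\rho^3)/3}-4\big(1-\sqrt\rho\big).$$
We often use $c_j=j+2\sqrt{j-1}$, which gives $j\le c_j\le4(j-1)$ and $\sigma\le m^{-3/2}$.

**Theorem 1.** *For Gaussian rewards with variance $1$, there are absolute constants $C$ and $m_0$ such that, for all $K>m\ge m_0$,*
$$F(K,m)-\frac3m\ \le\ R^*(K,m)\ \le\ F(K,m)+C\,m^{-4/7}\log m.\tag{2}$$
*The lower bound holds for all $K>m\ge1$. Consequently, uniformly in $K>m$,*
$$R^*(K,m)=\log\frac Km+\frac{\psi(m/K)}{\sqrt m}+O\big(m^{-4/7}\log m\big),\tag{3}$$
*and*
$$m^*(K)=\frac Ke-\kappa\sqrt K+O\big(K^{3/7}\log K\big),\qquad\kappa:=-\frac{\psi(1/e)}{\sqrt e}\approx0.272 .$$

**Proof.** We first explain the two terms of $F$. An arm can be discarded after a budget share of about $1/c_j$ if $j-1$ other arms, its *witnesses*, look at least as good. If it were nevertheless the best arm, then either a large deviation has occurred, or it has many close competitors and the oracle is slow as well. This gives the first term. By Lemma 2(a), the witnesses matter only through their average, so each listed arm needs very few samples. The second term is the cost of sampling the listed arms and of compensating for their noise.

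Steps 1 and 2 prove the lower bound. Step 3 describes the algorithm, Steps 4 and 5 bound its error, and Step 6 derives the expansions.

**Step 1: Instance construction.** Fix $\mathcal A$ with $R:=R(\mathcal A)<\infty$. For each integer $L\ge2$, apply Lemma 1 at the baseline $x_k=-L^k$. Pass to a subsequence of $L$ along which the set equals a fixed $S$ and the weights converge to some $\omega$. Write $\omega_S:=\sum_{k\in S}\omega_k$, and label the arms outside $S$ as $i_{m+1}<\dots<i_K$.

Fix $j\in\{m+1,\dots,K\}$ and $y\ge0$. Set $\delta:=L^{i_j+1/2}$ and
$$\lambda_k:=\begin{cases}\delta,&k=i_j,\\ x_k-y\delta,&k\in S,\\ x_k,&\text{otherwise.}\end{cases}$$
Raising arm $i_j$ is Goldberger's construction. We also lower the whole list, which penalizes an algorithm that samples the list too little.

**Step 2: The lower bound.** As $L\to\infty$, the KL sum in Lemma 1 is $\frac{\delta^2}2(\omega_{i_j}+y^2\omega_S+o(1))$. Under $\lambda$, the gaps are at least

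- $(1+y)\delta$ for the $m$ arms in $S$,
- $\delta$ for the arms $i_{m+1},\dots,i_{j-1}$,
- $\sqrt L\,\delta$ for the arms $i_{j+1},\dots,i_K$.

So Lemma 2(b) applies with $h\le j-1-z+o(1)$, where $z:=m\big(1-(1+y)^{-2}\big)\ge m(2y-3y^2)$. Since $\Gamma^*_{so}(\lambda)\le R\,E(\mathcal A,\lambda)$, letting $L\to\infty$ gives
$$R\big(\omega_{i_j}+y^2\omega_S\big)\ge\frac1{(1+\sqrt{j-1-z})^2}\ge\frac1{c_j-z}\ge\frac1{c_j}+\frac{m(2y-3y^2)}{c_j^2}.\tag{4}$$
Let $u:=R\omega_S+3/m$. Using $m/c_j^2\le1/m$ and choosing $y=m/(uc_j^2)$, we obtain
$$R\,\omega_{i_j}\ge\frac1{c_j}+\frac{2my}{c_j^2}-uy^2=\frac1{c_j}+\frac{m^2}{u\,c_j^4}.$$
Now sum over $j$ and add $R\omega_S=u-3/m$:
$$R\ge\sum_{j>m}\frac1{c_j}+\frac{m^2\sigma^2}u+u-\frac3m\ge F(K,m)-\frac3m .$$

**Step 3: The algorithm.** Set
$$w:=\sigma+m^{-11/7},\qquad v:=m^{-10/7},\qquad r:=\lceil m^{6/7}\rceil,\qquad s:=\lceil m^{3/7}\log m\rceil,$$
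$$\alpha_j:=4+\frac m{(j-1)^2w},\qquad\beta_j:=\frac2{(j-m+s-1)v},\qquad d_j:=\alpha_j+\beta_j,\qquad\gamma:=\frac1{rw}.$$
For $m<j\le J\le K$, define the sampling *levels*
$$n_j:=\frac1{c_j-d_j},\qquad n_{j,J}:=\frac1{c_J-d_j-\gamma}.\tag{5}$$

We have $\alpha_j\le4+m^{4/7}$, $\beta_j\le2m/\log m$ and $\gamma\le m^{5/7}$. Choose $m_0$ so that, for all $K>m\ge m_0$,
$$d_j+\gamma\le m/10,\qquad r+s<m,\qquad w<v<1/(4m),\qquad16m^{-6/7}\le m^{-1/7}.$$
Then the levels in (5) lie in $(0,2/m]$, and $n_{m+1}>v$. Because $d_j$ decreases in $j$, the sequence $n_K,\dots,n_J,n_{J,J},n_{J-1,J},\dots,n_{m+1,J}$ is increasing.

An arm is *at level $n$* when it has $\lceil n\tau\rceil$ samples, where the scale $\tau$ is fixed below. Let $X_k(n)$ be the mean of the first $\lceil n\tau\rceil$ rewards in the reward stream of arm $k$. An arm that receives a *bye* goes on the list and is never sampled again.

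> **Successive Rejects with Byes.** Initially all arms are active, $B_1=B_2=\emptyset$, and $J$ is undefined. Ties are broken arbitrarily.
>
> *Procedure* Raise$(n)$:
> 1. If $n\ge w$ and $B_1=\emptyset$, bring the active arms to level $w$. Move the $m-r-s$ active arms with the largest $X_k(w)$ to the bye set $B_1$, and set $t:=\min_{k\in B_1}X_k(w)$.
> 2. If $n\ge v$ and $B_2=\emptyset$, bring the active arms to level $v$. Move the $r$ active arms with the largest $X_k(v)$ to the bye set $B_2$.
> 3. Bring the remaining active arms to level $n$.
>
> *For stages* $j=K,K-1,\dots,m+1$:
> 1. If $J$ is undefined, call Raise$(n_j)$. If in addition $n_j\ge v$ and every active arm has $X_k(n_j)>t$, set $J:=j$.
> 2. If $J$ is now defined, call Raise$(n_{j,J})$.
> 3. Reject the active arm with the smallest mean at the current level.
>
> Return the $m$ arms that were not rejected.

The index $J$ marks the stage at which the active arms overtake the threshold $t$. After that stage, the arms of $B_1$ are witnesses only through an indirect and noisier comparison, which costs $\gamma$. In return, arms rejected from then on remain witnesses, so $c_J$ replaces $c_j$ in (5).

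Let $G$ be the largest sum of the $K$ final levels, over all values of $J$ and the case in which $J$ is never set. With $\tau:=(T-K)/G$, the algorithm takes at most $T$ samples.

**Lemma 3.** *Uniformly in $K>m\ge m_0$, we have $G\le F(K,m)+O(m^{-4/7}\log m)$.*

**Step 4: An error forces a linear inequality.** Suppose that the best arm $b$ is rejected at stage $j$, at level $n$. At that moment, let $A$ be the set of the other active arms. Let $D$ be the set of arms rejected in stages $J,\dots,j+1$, with $D=\emptyset$ if $J$ is undefined. The witnesses are
$$W:=A\cup B_1\cup B_2\cup D.$$
Thus $|W|=j-1$ if $J$ is undefined, and $|W|=J-1$ otherwise. Also $|A|\ge j-m+s-1$. Let $\ell_k$ equal $n$, $w$, $v$ and $n_J$ for $k$ in $A$, $B_1$, $B_2$ and $D$ respectively.

We claim that
$$X_b(n)\le X_k(\ell_k)+U_k\qquad\text{for all }k\in W.\tag{6}$$
Here $U_k$ is given by the table below, where $U:=\bar X_A(n)-\bar X_A(v)$ and $U':=\bar X_{B_2}(v)-\bar X_{B_2}(w)$.

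| Case | $k\in A$ | $k\in B_2$ | $k\in B_1\cup D$ |
|---|---|---|---|
| I: $J$ undefined, $n<v$ | $0$ | (set is empty) | $\bar X_A(n)-\bar X_A(w)$ |
| II: $J$ undefined, $n\ge v$ | $0$ | $U$ | $0$ |
| III: $J$ defined | $0$ | $U$ | $U+U'$ |

The rejection rule gives $X_b(n)\le X_i(n)$ for every $i\in A$. This proves the column $k\in A$. The other entries follow by adding the comparisons below and averaging over the intermediate arms $i$ and $l$.

- For $k\in B_2$, we have $X_b(n)\le X_i(n)$ and $X_i(v)\le X_k(v)$ for all $i\in A$.
- For $k\in B_1$ in Case I, we have $X_b(n)\le X_i(n)$ and $X_i(w)\le X_k(w)$ for all $i\in A$.
- For $k\in B_1$ in Case II, we have $X_b(n)\le t\le X_k(w)$, because $J$ was not set.
- For $k\in B_1\cup D$ in Case III, we have $X_b(n)\le X_i(n)$, $X_i(v)\le X_l(v)$ and $X_l(w)\le t\le X_k(\ell_k)$ for all $i\in A$ and $l\in B_2$.

Write $\xi_k(n):=X_k(n)-\mu_k$. Averaging (6) over $W$ gives
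$$\bar\Delta_W\le Z:=-\xi_b(n)+\frac1{|W|}\sum_{k\in W}\xi_k(\ell_k)+\frac1{|W|}\sum_{k\in W}U_k .\tag{7}$$

**Step 5: The variance of $Z$.** There are at most $5^K$ possibilities for the case and the sets $(A,B_1,B_2,D)$, and each determines $j$, $J$ and $n$. Fix one of them deterministically, without conditioning on its occurrence. The true means cancel in each $U_k$, so $Z$ is a centered Gaussian variable.

For $\ell\le\ell'$, the increment $X_k(\ell')-X_k(\ell)$ is independent of $X_k(\ell')$ and has variance at most $1/(\ell\tau)$. The three terms of $Z$ are therefore independent, as are $U$ and $U'$. It follows that $\tau\operatorname{Var}Z\le1/n+Q$, where
$$Q:=\frac1{|W|^2}\sum_{k\in W}\frac1{\ell_k}+\begin{cases}|B_1|^2/(|W|^2|A|w),&\text{Case I},\\ 1/(|A|v),&\text{Case II},\\ 1/(|A|v)+\gamma,&\text{Case III}.\end{cases}$$
We claim that
$$Q\le d_j\ \text{ in Cases I and II},\qquad Q\le d_j+\gamma\ \text{ in Case III}.\tag{8}$$

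In every case, $1/(|A|v)\le\beta_j/2$, and $B_1$ contributes at most $m/((j-1)^2w)$ to the first term of $Q$.

In Cases II and III, all other witnesses have $\ell_k\ge v$. They contribute at most $1/(|W|v)\le\beta_j/2$, which gives (8).

In Case I, the set $A$ contributes at most $1/((j-1)n_j)\le4$. Moreover $4(j-1)\ge1/n_j>1/v$, so
$$\frac{|B_1|^2}{|W|^2}\le16m^2v^2=16m^{-6/7}\le m^{-1/7}\le\frac wv .$$
The last term of $Q$ is then at most $1/(|A|v)$, and (8) holds again.

By (5) and (8), $\tau\operatorname{Var}Z\le c_{|W|+1}$ in all cases. Lemma 2(a) now gives
$$\mathbb P\big(Z\ge\bar\Delta_W\big)\le\exp\Big(-\frac{\tau\bar\Delta_W^2}{2c_{|W|+1}}\Big)\le e^{-\tau\Gamma^*_{so}(\mu)}.$$
By a union bound, for every instance and every $T>K$,
$$p_{\mu,T}\le5^K\exp\big(-(T-K)\,\Gamma^*_{so}(\mu)/G\big).$$
Hence $R^*(K,m)\le G$, and Lemma 3 completes the proof of (2).

**Step 6: Conclude.** Equation (3) follows from (2) and Lemma A.1. For $m=K/e+u$ with $|u|\le\sqrt K$, it becomes
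$$R^*(K,m)=1-\frac eK\big(u+\kappa\sqrt K\big)+O\big(K^{-4/7}\log K\big).$$
For a large enough constant $C'$, this is below $1$ when $u+\kappa\sqrt K\ge C'K^{3/7}\log K$, and above $1$ when $u+\kappa\sqrt K\le-C'K^{3/7}\log K$. The formula for $m^*(K)$ follows. ∎

The next result shows that sampling the listed arms less than the discarded ones is essential.

**Proposition 1.** *For Gaussian rewards, the largest number of arms that a top-heavy family with $R(\mathcal A)\le1$ can discard is $(2+o(1))\sqrt K$. Uniform sampling attains this.*

**Proof.** Taking $y=0$ in (4) gives $\omega_{i_j}\ge1/c_j$, and Lemma 1 gives $\omega_S\ge m\,\omega_{i_{m+1}}$. Therefore
$$\frac m{c_{m+1}}+\sum_{j>m}\frac1{c_j}\le1.\tag{9}$$
Since $1-m/c_{m+1}\le2/\sqrt m$, we get $\frac14\log(K/m)\le\sum_{j>m}1/c_j\le2/\sqrt m$. As $K\to\infty$, this forces $m\to\infty$ and then $m/K\to1$. Thus $K-m\le2c_K/\sqrt m=(2+o(1))\sqrt K$.

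Conversely, sample each arm $\lfloor T/K\rfloor$ times and list the $m$ empirically best. An error requires the empirical mean of arm $b$ to be at most the average over some set of $m$ other arms. That difference has variance $(1+1/m)/\lfloor T/K\rfloor$. By Lemma 2(a) and a union bound, $R(\mathcal A)\le K(m+1)/(m\,c_{m+1})$. This is at most $1$ whenever $K-m\le2m^{3/2}/(m+1)$. ∎

**Example.** The separation is already large at $K=1000$. The left side of (9) decreases in $m$ and exceeds $1$ at $m=930$. So a top-heavy family that matches the oracle discards fewer than $70$ arms.

A single round of byes can discard $500$. Give $425$ byes at level $w=1/3000$, and then reject at levels $n_j=1/j$ for $j=1000,\dots,501$. Inequality (7) holds in the form of Case I, with $|A|\ge75$, and
$$\tau\operatorname{Var}Z\le j+\frac j{j-1}+\frac1{|A|w}\le j+42\le c_j .$$
The levels sum to at most $425/3000+75/501+\log2<0.99$. This algorithm therefore beats the oracle's rate on every instance.

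## 4. Extension to Natural Exponential Families

Outside the Gaussian family, the answer depends on the asymmetry of the KL divergence. Define
$$\Lambda:=\sup_{a<a'}\frac{\mathrm{KL}(a',a)}{\mathrm{KL}(a,a')}\in[1,\infty],\qquad\rho_\Lambda:=\begin{cases}e^{\Lambda-2}/\Lambda,&1\le\Lambda\le2,\\ 1-1/\Lambda,&2\le\Lambda\le\infty,\end{cases}$$
where $a$ and $a'$ range over $\Theta$. The function $\rho_\Lambda$ is continuous and increases strictly from $1/e$ to $1$.

Let $\varphi(x,y):=\sqrt{2\mathrm{KL}(y,x)}$ for $x<y$, and $\varphi(x,y):=0$ for $x\ge y$. The following lemma lets $\varphi$ play the role of the Gaussian gap.

**Lemma 4.** *If $V$ is nonincreasing, then $\Lambda=1$ and, for all $x,y,z\in\Theta$,*
$$\varphi(x,z)\le\varphi(x,y)+\varphi(y,z),\qquad\max\{\varphi(x,y),\varphi(y,x)\}\le\sqrt{2\mathrm{KL}(x,y)} .$$
*Otherwise, $\Lambda>1$.*

**Theorem 2.** *In every one-parameter NEF:*

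*(a) $R^*(K,m)\ge F(K,m)-3/m$ for all $K>m\ge1$.*

*(b) $\liminf_{K\to\infty}m^*(K)/K\ge\rho_\Lambda$.*

*(c) If $V$ is nonincreasing, then $R^*(K,m)=\log(K/m)+O(m^{-1/2})$ uniformly in $K>m\ge m_0$, and $m^*(K)=K/e+O(\sqrt K)$.*

*In particular, $m^*(K)/K\to1/e$ if and only if $V$ is nonincreasing.*

**Proof.** Step 1 shrinks the Gaussian instances around a point, as in Goldberger (2026), and proves (a). Step 2 adds an alternative far from that point and proves (b). Steps 3 and 4 prove (c) by repeating the analysis of our algorithm with $\varphi$ in place of differences of means.

**Step 1: Local instances.** Fix $a\in\Theta$. Apply the map $\theta\mapsto a+L^{-K-1}\theta$ to every coordinate of the baseline and of the alternatives in Step 1 of Theorem 1. Obtain $S$ and $\omega$ from Lemma 1 at the new baselines, as before.

For fixed $y$, all coordinates tend to $a$ as $L\to\infty$. On the interval they span, $\mathrm{KL}(\theta,\theta')=(1+o(1))(\theta-\theta')^2/(2V(a))$ uniformly. By (1), both the oracle's rate and the KL sum equal their Gaussian values times $(1+o(1))L^{-2K-2}/V(a)$. So (4) holds unchanged, and (a) follows.

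**Step 2: A distant alternative.** If $\Lambda=1$, then (b) follows from (a) and Lemma A.1. Otherwise choose $a<a'$ with $\Lambda':=\mathrm{KL}(a',a)/\mathrm{KL}(a,a')>1$, and use this $a$ in Step 1.

Change only arm $i_j$ of the baseline, moving it to $a'$. Let $\pi$ give proportion $K^{-1/2}$ to that arm and split the rest equally. Lemma 1 and the limit $L\to\infty$ give $R\,\omega_{i_j}\mathrm{KL}(a,a')\ge\Gamma(\lambda,\pi)$, where $\lambda$ has $a'$ in coordinate $i_j$ and $a$ elsewhere. By (1), as $K\to\infty$,
$$K\,\Gamma(\lambda,\pi)=\min_{z\in[a,a']}\big\{\sqrt K\,\mathrm{KL}(z,a')+(1+o(1))\,\mathrm{KL}(z,a)\big\}\longrightarrow\mathrm{KL}(a',a).$$
Combining this with (4) at $y=0$ gives
$$R\ge\sum_{j>m}\max\Big\{\frac1{c_j},\ \frac{\Lambda'-o(1)}K\Big\}.$$
Any limit point $\rho$ of $m^*(K)/K$ therefore satisfies $\int_\rho^1\max\{1/u,\Lambda'\}\,du\le1$. This is equivalent to $\rho\ge\rho_{\Lambda'}$. Letting $\Lambda'\to\Lambda$ proves (b).

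**Step 3: Levels for nonincreasing $V$.** Run the algorithm of Section 3 with (5) replaced by
$$n_j:=\frac1{j-1-5d_j},\qquad n_{j,J}:=\frac1{J-1-5d_j-5\gamma}.$$
These levels still lie in $(0,2/m]$, increase along every run, and satisfy $n_j\ge1/c_j$. So the comparisons in Step 4 of Theorem 1 remain valid, and so does (8).

Since $5d_j\le(j-1)/2$, we have $n_j\le1/(j-1)+160\,d_j/c_j^2$. The estimates in the proof of Lemma 3, with $5\gamma$ in place of $\gamma$, then give $G\le\log(K/m)+O(m^{-1/2})$.

**Step 4: The error decay rate.** Fix $\mu$, and now write $\Delta_k:=\varphi(\mu_k,\mu_b)$. Taking $z=\mu_b$ in (1) gives $2\Gamma(\mu,\omega)\le\omega_k\Delta_k^2$. By convexity of $u\mapsto u^{-1/2}$,
$$\bar\Delta_W^2\ge2|W|\,\Gamma^*_{so}(\mu).\tag{10}$$

Let $Y_k(\ell)$ be $X_k(\ell)$ clipped to $[\min_i\mu_i,\max_i\mu_i]$, and set $\zeta_k(\ell):=\sqrt{2\mathrm{KL}(Y_k(\ell),\mu_k)}$. Clipping preserves weak inequalities, so Lemma 4 shows that
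$$X_i(\ell)\le X_k(\ell')\quad\Longrightarrow\quad\varphi(\mu_k,\mu_i)\le\zeta_k(\ell')+\zeta_i(\ell).$$
Suppose $b$ is rejected. Apply this implication to each comparison in Step 4 of Theorem 1, use the triangle inequality for $\varphi$, and average. We obtain (7) with every $\pm\xi_k(\ell)$ replaced by $\zeta_k(\ell)$, and every increment $X_k(\ell')-X_k(\ell)$ replaced by $\zeta_k(\ell')+\zeta_k(\ell)$.

Let $M_k:=\max_\ell\sqrt\ell\,\zeta_k(\ell)$, with the maximum over the finitely many levels of the algorithm. The inequality just obtained implies
$$\bar\Delta_W\le\frac{M_b}{\sqrt n}+\sum_{k\in W}\Big(\frac1{|W|\sqrt{\ell_k}}+2q_k\Big)M_k,$$
where
$$q_k:=\begin{cases}|B_1|/(|W||A|\sqrt w),&k\in A,\ \text{Case I},\\ 1/(|A|\sqrt v),&k\in A,\ \text{Cases II and III},\\ 1/(r\sqrt w),&k\in B_2,\ \text{Case III},\\ 0,&\text{otherwise}.\end{cases}$$
Because $(x+2y)^2\le5(x^2+y^2)$, the squared coefficients sum to at most $1/n+5Q$. By (8) and the choice of levels, this is at most $|W|$. Cauchy–Schwarz and (10) now show that every error implies
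$$\tfrac12\sum_kM_k^2\ge\Gamma^*_{so}(\mu).$$

The $M_k$ are independent. Chernoff's bound gives $\mathbb P(M_k^2/2\ge z)\le2Ne^{-\tau z}$, where $N$ is the number of levels. For each $u\in(0,1)$, the expectation of $e^{u\tau M_k^2/2}$ is thus bounded uniformly in $T$. Markov's inequality yields $E(\mathcal A,\mu)\ge u\,\Gamma^*_{so}(\mu)/G$, and letting $u\uparrow1$ gives $R^*(K,m)\le G$.

Together with (a) and Lemma A.1, this proves the first claim of (c). The second follows as in Step 6 of Theorem 1. The final equivalence follows from (b), (c) and Lemma 4. ∎

## 5. Discussion

For Gaussian rewards and large $K$, an algorithm can rule out about $63\%$ of the arms as reliably as the static oracle rules out all but one. No algorithm can rule out a larger fraction with that reliability. At the optimal list length, our algorithm gives the listed arms only an $O(K^{-1/2})$ share of the budget.

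Theorem 2 shows that the direction of optimization matters. Searching for the *smallest* Poisson or exponential mean amounts to negating the rewards, which makes $V$ decreasing, so the $1/e$ law holds. It also holds for Bernoulli rewards with $\Theta=(1/2,1)$. When searching for the *largest* Poisson, exponential or unrestricted Bernoulli mean, letting $a\downarrow0$ shows that $\Lambda=\infty$. In those cases only $o(K)$ arms can be discarded at the oracle's rate.

Our results let $T\to\infty$ before $K\to\infty$. We have not optimized the prefactor $5^K$ or the threshold $m_0$, which is large. We also leave open the limit of $m^*(K)/K$ when $1<\Lambda<\infty$, where Theorem 2 gives only a lower bound.

## Appendix. Proofs

**Proof of Lemma 1.** Let $N_T$ be the vector of sample counts. Under $\mathbb P_x$, the pair $(\hat S_T,N_T/T)$ takes values in a compact space, so its law converges weakly along a subsequence. Take $(S,\omega)$ in the support of the limit. The top-heavy condition is closed, so it passes to $(S,\omega)$.

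For $\varepsilon>0$, let $\mathcal E_T:=\{\hat S_T=S,\ \|N_T/T-\omega\|_\infty<\varepsilon\}$. By the portmanteau theorem, $\liminf\mathbb P_x(\mathcal E_T)>0$ along the subsequence.

Fix $\lambda$ with $i^*(\lambda)\notin S$. The log-likelihood ratio of $\mathbb P_x$ to $\mathbb P_\lambda$ equals $\sum_kN_{T,k}\mathrm{KL}(x_k,\lambda_k)+\mathcal M_T$, where $\mathcal M_T$ is a centered $\mathbb P_x$-martingale term with variance $O(T)$. Hence
$$p_{\lambda,T}\ge\mathbb P_\lambda(\mathcal E_T)\ge\mathbb P_x\big(\mathcal E_T,\ \mathcal M_T\le\varepsilon T\big)\exp\Big(-T\sum_k(\omega_k+\varepsilon)\mathrm{KL}(x_k,\lambda_k)-\varepsilon T\Big).$$
By Chebyshev's inequality, the probability on the right stays bounded away from $0$ along the subsequence. Take logarithms, divide by $T$, and let $T\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Proof of Lemma 2.** For Gaussian rewards, (1) reads
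$$2\Gamma(\mu,\omega)=\min_{k\ne b}\frac{\Delta_k^2}{1/\omega_b+1/\omega_k}.$$

(a) Put $f(u):=\sqrt{1/\omega_b+1/u}$, so that $\Delta_k\ge\sqrt{2\Gamma(\mu,\omega)}\,f(\omega_k)$. The function $f$ is decreasing and convex, and $\bar\omega_W\le(1-\omega_b)/|W|$. By Jensen's inequality and Cauchy–Schwarz,
$$\bar\Delta_W^2\ge2\Gamma(\mu,\omega)\Big(\frac1{\omega_b}+\frac{|W|}{1-\omega_b}\Big)\ge2\Gamma(\mu,\omega)\big(1+\sqrt{|W|}\big)^2.$$
Now take the supremum over $\omega$.

(b) Choose $\omega_b=\sqrt h/(h+\sqrt h)$ and $\omega_k=(\delta/\Delta_k)^2/(h+\sqrt h)$ for $k\ne b$. Then
$$\frac{1/\omega_b+1/\omega_k}{\Delta_k^2}\le\frac{h+\sqrt h}{\delta^2}\Big(\frac1{\sqrt h}+1\Big)=\frac{(1+\sqrt h)^2}{\delta^2}.\qquad∎$$

**Proof of Lemma 3.** Both bye sets are always formed, so $s$ arms are active at the end. The levels of the listed arms sum to at most
$$mw+rv+2s/m=m\sigma+O(m^{-4/7}\log m).$$

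For the rejected arms, the bounds $d_j\le c_j/2$ and $\beta_j\le c_j/4$ give
$$n_j\le\frac1{c_j}+\frac{d_j}{c_j^2}+\frac{2d_j^2}{c_j^3}\le\frac1{c_j}+\frac{\alpha_j}{c_j^2}+\frac{2\beta_j}{c_j^2}+\frac{4\alpha_j^2}{c_j^3}.$$
Using $c_j/(j-1)\le(1+m^{-1/2})^2$, $\sigma\le w$ and $m\sigma\le m^{-1/2}$, we get
$$\sum_{j>m}\frac{\alpha_j}{c_j^2}\le\frac4m+(1+m^{-1/2})^4\,\frac{m\sigma^2}w\le m\sigma+O(1/m).$$
The other two sums satisfy
$$\sum_{j>m}\frac{\beta_j}{c_j^2}\le2m^{10/7}\sum_{i\ge1}\frac1{i(m+i)^2}=O(m^{-4/7}\log m),\qquad\sum_{j>m}\frac{\alpha_j^2}{c_j^3}=O(m^{-6/7}).$$

It remains to account for replacing $n_j$ by $n_{j,J}$ when $j\le J$. We have $1/n_{j,J}-1/n_j\ge J-j-\gamma$. So $n_{j,J}>n_j$ for at most $\gamma+1$ values of $j$. For each of them, $n_{j,J}-n_j\le\gamma\,n_jn_{j,J}\le4\gamma/m^2$. The total increase is at most $4\gamma(\gamma+1)/m^2=O(m^{-4/7})$. Adding these bounds proves the lemma. ∎

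**Proof of Lemma 4.** For $a<a'$,
$$\mathrm{KL}(a',a)-\mathrm{KL}(a,a')=\int_a^{a'}\frac{a+a'-2u}{V(u)}\,du .$$
Reflect $u$ about the midpoint of $[a,a']$. The integral is then seen to be nonpositive if $V$ is nonincreasing, and positive if $V$ is strictly increasing on $[a,a']$. A smooth $V$ that fails to be nonincreasing is strictly increasing on some interval. This proves the claims about $\Lambda$ and the second inequality.

The function $\varphi$ is nonincreasing in its first argument and nondecreasing in its second. It therefore suffices to prove the triangle inequality for $x<y<z$. With $I:=\int_x^ydu/V(u)$,
$$\varphi(x,z)^2=\varphi(x,y)^2+\varphi(y,z)^2+2(z-y)I .$$
Since $V$ is nonincreasing, $(z-y)^2\le V(y)\,\varphi(y,z)^2$, and
$$I^2=2\int_x^y\frac1{V(u)}\int_u^y\frac{du'}{V(u')}\,du\le\frac2{V(y)}\int_x^y\frac{y-u}{V(u)}\,du=\frac{\varphi(x,y)^2}{V(y)} .$$
Thus $(z-y)I\le\varphi(x,y)\,\varphi(y,z)$, as required. ∎

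### Auxiliary Lemma

**Lemma A.1.** *Uniformly in $K>m$, we have $F(K,m)=\log(K/m)+\psi(m/K)/\sqrt m+O(1/m)$.*

**Proof.** For $j>m$ and $u\in[j-1,j]$,
$$c_j^{-1}=u^{-1}-2u^{-3/2}+O(u^{-2}),\qquad c_j^{-4}=u^{-4}\big(1+O(m^{-1/2})\big).$$
Integrating over $[m,K]$ and writing $\rho=m/K$ gives
$$\sum_{j>m}\frac1{c_j}=\log\frac1\rho-\frac{4(1-\sqrt\rho)}{\sqrt m}+O\Big(\frac1m\Big),\qquad\sigma^2=\frac{1-\rho^3}{3m^3}\big(1+O(m^{-1/2})\big).$$
Substituting these into the definition of $F$ gives the claim. ∎
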